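# Exact Inference from Repeated Data Splitting under Arbitrary Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a post-selection estimator of a treatment effect over many random splits recovers precision that a single split gives away. The usual confidence interval for the average, however, relies on stable model selection. We ask whether repeated splitting admits an exact pivot, as a single split does, and show that it does. The least squares weights of a split define a volume-preserving map of the response vector, and composing these maps embeds the data in a path of data sets. With Gaussian errors and no under-fitting, the position of the observed data on the path follows a known one-parameter exponential family, for every selection rule and every sample size. The gain from averaging is retained in the limit of large samples and long paths. For every rule, the conditional Fisher information is, in harmonic mean, at least the reciprocal of the variance of the averaged estimator. Whenever that estimator is asymptotically normal, the exact test is at least as powerful as the Wald test that knows its true variance. A second construction gives the same results for bounded scores under an arbitrary distribution.

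**Keywords:** Conditional inference; Data splitting; Exact pivot; Post selection inference.

## 1 Introduction

Data splitting lets an analyst choose covariates by any method, at the price of discarding part of the sample at the estimation stage. This article studies whether the price can be avoided while keeping the freedom.

Let $Y_i$ be an outcome, $D_i$ a treatment and $W_i$ a vector of potential confounders, with
$$Y_i=\alpha D_i+g(W_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The function $g(W_i)$ is approximated by a few of $p$ covariates $X_i$, and $p$ may exceed $n$. Wang, He and Xu (2020) select covariates on a random part of the sample, refit by least squares on the rest, and average the estimates of $\alpha$ over splits. They call the average R-Split. They prove its asymptotic normality when under-fitting is negligible and selection is stable, in the sense that the averaged weights are nearly independent of the noise (their Assumptions 3 and 4). Fei and Li (2021) and Fava (2025, 2026) give related limit theorems, which also restrict the selection or learning rule.

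A single split needs no stability, and with Gaussian errors it has an exact pivot. Averaging appears to destroy this property. Combining the $p$-values of several splits is valid for every rule but conservative (Meinshausen et al., 2009; DiCiccio et al., 2020), and calibration by subsampling is asymptotic and needs regularity (Guo and Shah, 2025). For cross-validation, Du et al. (2026) recently made the difficulty precise. Averaging lowers the variance for every learner. Yet at small levels, an interval of the form "estimate plus or minus a multiple of the naive standard error" must be about as wide as that of a single split.

In the first part of the paper we obtain an exact pivot from intervals of a different form. The weights of a split depend on one part of the response and are supported on the other. Adding a multiple of the weights to the response is therefore invertible and preserves volume, however irregular the selection rule is. We apply one such move per split and make inference from the position of the observed data in the resulting path. Our main results compare this procedure, rule by rule, with R-Split itself. In the second part we remove the Gaussian assumption by replacing observations rather than translating them.

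Several ingredients are borrowed. Placing the data at a random position in a chain is the device of Besag and Clifford (1989), and weighted windows on volume-preserving trajectories appear in Neal (1994). Our maps have the form of the coupling layers of Dinh et al. (2014), and the relation between forward and backward moves is of the type found by Crooks (1999). Conditional Fisher information is a familiar criterion in selective inference (Fithian et al., 2014). To our knowledge, the pivot for repeated splitting and its power and information bounds are new.

Section 2 shows how the normal approximation can fail. Section 3 presents the method and the main theorems, and Section 4 treats general distributions. Section 5 compares the guarantees with earlier ones, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 R-Split under unstable selection

### 2.1 Notations

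In Sections 2 and 3 the design is fixed and $Y\sim N(\mu,\sigma^2I)$, where $\mu_i=\alpha D_i+g(W_i)$. We take $\sigma$ as known unless stated otherwise.

A split $V$ divides the indices into $T_1$ and $T_2$, of sizes $n_1$ and $n_2$. It is drawn independently of $Y$, usually uniformly, and it includes any random numbers used in selection. A *rule* is any measurable map from $V$ and $y_{T_1}$ to a model $\widehat M$ for which $\boldsymbol Z=(D_{T_2},\boldsymbol X_{T_2,\widehat M})$ has full column rank.

Let $w_V(y)\in\mathbb R^n$ vanish on $T_1$ and equal the first column of $\boldsymbol Z(\boldsymbol Z^{\mathrm T}\boldsymbol Z)^{-1}$ on $T_2$. The estimate from one split and its target are
$$\widehat\alpha_V(y)=w_V(y)^{\mathrm T}y,\qquad \theta_V(y)=w_V(y)^{\mathrm T}\mu .$$
The difference $\theta_V-\alpha$ is the under-fitting bias. It is zero when $g$ lies in the span of the selected covariates. With $\mathbb E_V$ denoting the average over splits, put
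$$\widetilde\alpha=\mathbb E_V\widehat\alpha_V(Y),\qquad \widetilde\theta=\mathbb E_V\theta_V(Y),\qquad v_n=n\,\mathbb E(\widetilde\alpha-\widetilde\theta)^2 .$$
Thus $\widetilde\alpha$ is R-Split, and $v_n/n$ is its variance when there is no under-fitting. We write $\varphi$, $\Phi$ and $z_q$ for the standard normal density, distribution function and upper $q$-quantile. For a variable $S$ with density $f$, let $J(S)=4\int\{(\sqrt f)'\}^2$ be its Fisher information for location.

### 2.2 Failure of the normal approximation

With infinitely many splits, the interval of Wang, He and Xu (2020) is $\widetilde\alpha\pm z_{q/2}\widehat\sigma_n/\sqrt n$, where
$$\widehat\sigma_n^2=n\Big(\frac{n-1}{n_1}\Big)^2\sum_{i=1}^n\mathrm{Cov}_V\big(1_{\{i\in T_2\}},\widehat\alpha_V\big)^2. \tag{2.1}$$

**Example 1** (Coverage near zero). Use uniform splits with $n_1=n_2$, and let $\sigma=1$, $g=0$ and $D_i=1$. Let $x_1,\dots,x_n$ be equally spaced, with mean zero and mean square one. Given $A>0$, choose a step function $r$ with values $c_1,\dots,c_p$ such that $\int\{r(z)-z\}^2\varphi(z)\,dz\le A^{-2}$. The covariates are $X_{ij}=x_i-Ac_j$. With $\bar x_l$ the mean of $x$ on $T_l$, define
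$$\eta_l=n_l^{-1/2}\sum_{i\in T_l}(x_i-\bar x_l)Y_i,\qquad l=1,2.$$
The rule keeps the one covariate with $c_j=r(\eta_1)$. No selected model under-fits. Nevertheless, the coverage of the interval based on (2.1) tends to zero as $n\to\infty$ and then $A\to\infty$; see Section S.6.

This rule is contrived, but non-normal limits also arise from ordinary learners (He and Yan, 2026). The interval introduced next has coverage exactly $1-q$ in Example 1.

## 3 Splitting along a path

### 3.1 Path-Split

For a step size $h>0$, consider
$$\Psi_V(y)=y+h\,w_V(y).$$
This map leaves $y_{T_1}$ unchanged and translates $y_{T_2}$ by a function of $y_{T_1}$. Its inverse is $y\mapsto y-hw_V(y)$, and it preserves Lebesgue measure by Fubini's theorem. It also raises $\mu^{\mathrm T}y$ by $h\theta_V(y)$, which equals $h\alpha$ for any adequate model. The change in the Gaussian likelihood is thus free of nuisance parameters, even if every step selects a different model.

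**Algorithm 1** Path-Split

> Step 1. Independently draw splits $V_1,\dots,V_B$, a uniform variable $U$ on $(0,1)$, and a position $K$ with
> $$\mathbb P(K=k)=\omega_k=\frac{2}{B+2}\sin^2\frac{\pi(k+1)}{B+2},\qquad k=0,\dots,B.$$
>
> Step 2. Set $y_K=Y$. Move forward by $y_b=\Psi_{V_b}(y_{b-1})$ for $b=K+1,\dots,B$. Move backward by $y_{b-1}=\Psi_{V_b}^{-1}(y_b)$ for $b=K,\dots,1$.
>
> Step 3. Put $\lambda(a)=ha/\sigma^2$ and $t_b=h\{\widehat\alpha_{V_b}(y_{b-1})+\widehat\alpha_{V_b}(y_b)\}/(2\sigma^2)$.
>
> Step 4. For a candidate value $a$, define probabilities on $\{0,\dots,B\}$ and a pivot by
> $$p_a(k)\propto\omega_k\exp\Big\{k\lambda(a)-\sum_{b\le k}t_b\Big\},\qquad G(a)=\sum_{k<K}p_a(k)+Up_a(K).$$
> Report $\mathcal C=\{a:\ q/2\le G(a)\le 1-q/2\}$.

The algorithm selects and refits $B$ times, as does R-Split with $B$ splits, and one path serves all values of $a$. The function $G$ is decreasing, so $\mathcal C$ is an interval.

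### 3.2 Theoretical investigation of Path-Split

By the *path* we mean the splits and the vectors $y_0,\dots,y_B$, without the label $K$. Let $\theta_b=\theta_{V_b}(y_b)$. Define $p_*$ in the same way as $p_a$, with $\sum_{b\le k}\lambda(\theta_b)$ in place of $k\lambda(a)$.

**Theorem 1** (Exact pivot). *For every rule and all $n$, $h$ and $B\ge1$, the conditional law of $K$ given the path is $p_*$. There is a random $\theta^*\in[\min_b\theta_b,\max_b\theta_b]$ such that $G(\theta^*)$ is uniform on $(0,1)$. In particular,*
$$\big|\mathbb P(\alpha\in\mathcal C)-(1-q)\big|\le\mathbb P(\theta_b\neq\alpha\text{ for some }b).$$

The remaining results are asymptotic. The design, $g$ and the rule may all change with $n$.

**Assumption 1.** *The step scale $\tau=\lambda'(\alpha)/\sqrt n$ tends to zero, and $B\tau\to L\in(0,\infty)$.*

**Assumption 2.** *Given $V$ and the data in $T_1$, the variance of $\sqrt n\,\widehat\alpha_V$ is at most a constant $v_{\max}$.*

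**Assumption 3.** *At the observed data, $n\mathbb E(\theta_V-\alpha)^2=O(1)$ and $\sqrt n(\widetilde\theta-\alpha)=o_P(1)$.*

**Theorem 2** (Under-fitting and unknown variance). *Under Assumptions 1–3, $G(\alpha)$ is asymptotically uniform and $\mathbb P(\alpha\in\mathcal C)\to1-q$. Replacing $\sigma$ in Step 3 by any $\widehat\sigma$ with $\widehat\sigma/\sigma\to1$ in probability changes $G(a)$ by $o_P(1)$ for $a=\alpha+O(n^{-1/2})$.*

To describe power, take the worse of the two one-sided tests at level $q$:
$$\mathrm{pow}_n(x)=\min\Big[\mathbb P\{G(\alpha-x/\sqrt n)>1-q\},\ \mathbb P\{G(\alpha+x/\sqrt n)<q\}\Big].$$
Recall that one law is dominated by another in convex order if it gives every convex function an expectation that is no larger.

**Theorem 3** (Power). *Let Assumptions 1–3 hold. Suppose that every subsequential limit law of $\sqrt n(\widetilde\alpha-\alpha)$ is dominated in convex order by $N(0,v)$, where $v>0$. Then, for all $d>0$ and $q\in(0,1)$,*
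$$\liminf_{L\to\infty}\,\liminf_{n\to\infty}\ \mathrm{pow}_n(d\sqrt v)\ \ge\ \Phi(d-z_q). \tag{3.1}$$
*The condition holds if $\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow N(0,v)$. It also holds for every rule with $v=v_{\max}$.*

The right side of (3.1) is the power of the Wald test with known variance $v/n$. The next theorem shows that a small variance of R-Split is useful even without a normal limit. Let
$$\mathcal I=\lambda'(\alpha)^2\,\mathrm{Var}_{k\sim p_\alpha}(k)$$
be the Fisher information of the family $p_a$ at $\alpha$, and define
$$\Omega_q(u)=\max\{qe^{-u},\,1-(1-q)e^{-u}\},\qquad \Pi_q(d)=\inf\{\mathbb E\,\Omega_q(dS):J(S)\le1\}.$$

**Theorem 4** (Information for every rule). *Let Assumptions 1–3 hold, and let $\bar v\ge\limsup_n v_n+4\pi^2/L^2$.*

*(a) For every $\epsilon>0$,*
$$\limsup_{n\to\infty}\ \mathbb E\Big(\frac1{\mathcal I/n+\epsilon}\Big)\le\bar v .$$

*(b) For every $d>0$, $\ \liminf_n\mathrm{pow}_n(d\sqrt{\bar v})\ge\Pi_q(d)$.*

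*(c) There is a constant $C_q$, depending only on $q$, such that $\Pi_q(d)\ge1-C_q/d^2$. Moreover,*
$$\liminf_{d\downarrow0}\frac{\Pi_{0.05}(d)-0.05}{d}\ \ge\ 0.9\,\varphi(z_{0.05}).$$

By (b) and (c), the length of $\mathcal C$ is $O_P(\sqrt{\bar v/n})$, with constants that do not depend on the rule. At the one-sided 5% level, the initial slope of the power curve is at least 90% of that of a normal test with variance $\bar v/n$. The term $4\pi^2/L^2$ is the cost of a finite path.

Assumption 1 concerns tuning only, and $B$ may grow arbitrarily slowly. Assumption 2 says $n\sigma^2\|w_V\|^2\le v_{\max}$, which excludes badly collinear refits and can be checked from the design and the selected model. The second half of Assumption 3 is Assumption 5 of Wang, He and Xu (2020), and the first half is an added moment bound. We use no counterpart of their stability assumptions. Nothing further is assumed about under-fitting on the perturbed data.

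## 4 Beyond Gaussian errors

### 4.1 Replacement steps

Suppose that the $n$ observations form $N$ independent units $O_1,\dots,O_N$ with a common unknown law $P$. Suppose also that a reserve of further independent units is available. Splits now divide the $N$ units, with $|T_2|=N_2$. A rule maps $V$ and the units in $T_1$ to a measurable score $\psi$ with $|\psi|\le\kappa$, where $\kappa$ is known. Set
$$\widehat\alpha_V=\frac1{N_2}\sum_{i\in T_2}\psi(O_i),\qquad \theta_V=\int\psi\,dP,\qquad u(x)=\frac12+\frac{x}{4\kappa}.$$
Define $\widetilde\alpha$, $\widetilde\theta$ and $v_n$ as before. We write $\xi_0,\dots,\xi_B$ for the data sets on the path.

**Algorithm 2** Path-Split by replacement

> Steps 1 and 4 are those of Algorithm 1.
>
> Step 2. Let $\xi_K$ be the observed units. For a forward move, compute $\psi$ from $T_1$ and pick $i\in T_2$ with probability proportional to $1-u(\psi(O_i))$. Inspect unused reserve units $O'$ in turn, accepting each with probability $u(\psi(O'))$. Replace $O_i$ by the first one accepted. For a backward move, exchange $u$ and $1-u$.
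>
> Step 3. For $|a|<2\kappa$, put
> $$\lambda(a)=\log\frac{u(a)}{1-u(a)},\qquad t_b=\log\frac{u(\widehat\alpha_{V_b}(\xi_b))}{1-u(\widehat\alpha_{V_b}(\xi_{b-1}))}.$$

**Assumption 4.** *$|\alpha|\le\kappa$ and $\kappa\sqrt n=o(N_2)$.*

**Theorem 5** (Arbitrary distributions). *With an unlimited reserve, Theorem 1 holds for Algorithm 2 for every $P$ and every rule. Under Assumptions 1–4, so do Theorems 2–4, apart from the statement about $\sigma$. A reserve of $8B$ units is exhausted with probability at most $e^{-B/4}$, and $B=o(N)$ under Assumptions 1 and 4.*

If the whole parameter range is reported when the reserve runs out, the coverage can only increase, and by at most $e^{-B/4}$.

### 4.2 Two choices of score

Consider first a randomized experiment with bounded outcomes and known treatment probabilities bounded away from zero and one. Let $\alpha$ be the average treatment effect, and take $N=n$ with a fixed split ratio. Let $\psi$ be the augmented inverse probability weighted score, with outcome regressions fitted on $T_1$ by any method and truncated to the range of the outcome. Then $\theta_V=\alpha$ identically, and Assumptions 2–4 hold automatically. The pivot is exact for every learner, and it uses a reserve of order $\sqrt n$. For a bounded score fixed in advance, intervals that are valid in finite samples and asymptotically efficient go back to Romano and Wolf (2000). Here the score is learned and need not converge.

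Next consider (1.1) with independent, identically distributed rows and $\mathbb E(\varepsilon_i\mid D_i,W_i)=0$. Take the units to be blocks of $n_0$ rows. Let $\psi$ be the least squares coefficient of $D$ within a block under the model $\widehat M$, truncated at a fixed $\kappa>2|\alpha|$. If it is integrable, the untruncated coefficient is unbiased for any adequate model. Truncation contributes to $\theta_V-\alpha$ and must be accounted for in Assumption 3. Assumption 4 becomes $n_0=o(\sqrt n)$. In this version the refit is blockwise, so selected models must be smaller than a block.

## 5 Comparison with existing methods

Theorem 3 converts a central limit theorem for R-Split into a power guarantee for Path-Split. Under our Assumptions 1–3, whenever the normal limit of Wang, He and Xu (2020) holds with a nonrandom variance, Path-Split is asymptotically at least as powerful as their Wald test. The same is true of a normal limit proved under any other conditions. The variance of R-Split need not be estimated, and the level is retained when the limit theorem fails.

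Theorem 3 also matches the power of a single split with variance $v_{\max}/n$, for every rule. To obtain a strict gain, we use Theorem 1(i) of Du et al. (2026) with two folds and infinitely many repetitions. It applies to uniform half-splits and to any rule that uses only the unordered units in $T_1$ and independent random numbers, and it gives
$$\mathbb E(\widetilde\alpha-\widetilde\theta)^2\le\frac{\mathbb E\,\mathrm{Var}_P(\psi)}{N-1}.$$
A single half-split has $\mathbb E(\widehat\alpha_V-\theta_V)^2=2\,\mathbb E\,\mathrm{Var}_P(\psi)/N$. Theorem 5 therefore has the following consequence.

**Corollary 1.** *For such splits and rules, under Assumptions 1–4, Algorithm 2 satisfies Theorem 4 with*
$$\bar v=\tfrac12\limsup_n\, n\mathbb E(\widehat\alpha_V-\theta_V)^2+4\pi^2/L^2 .$$

Half of the data may thus be given to an arbitrary learner in every split, while the information bound is, for long paths, that of the whole sample. This is consistent with the negative result of Du et al. (2026), which concerns multiples of the naive standard error around $\widetilde\alpha$.

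Two other approaches accommodate general rules. Sequential schemes evaluate each observation with a rule trained on earlier ones (Luedtke and van der Laan, 2016; Du et al., 2026). If each selection must see $n_1$ observations to avoid under-fitting, a given ordering never evaluates the first $n_1$. Data carving reuses the selection sample but conditions on the selected model (Fithian et al., 2014), so its gain depends on how much that model reveals. Its multi-split version again combines $p$-values (Schultheiss et al., 2021). Unlike carving, Path-Split does not claim coverage conditional on a selected model.

## 6 Concluding remarks

The feature of data splitting that removes the over-fitting bias, namely that the weights do not depend on the responses they multiply, also yields an exact conditional likelihood across many splits. Stability is needed neither for validity nor for the information bound.

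The results have limits. Under-fitting must still be controlled, as it must for R-Split. The interval is randomized. For rules without a normal limit, the proved gain over a single split concerns information and nearby alternatives, and we do not claim full Wald power at distant ones. We report no simulations, and the choice of $h$ and $B$ in small samples remains to be studied.

## Supplementary Materials

The two algorithms are treated together. Write $\xi$ for a data set and $\mathsf P$ for the law of the observed one. The *record* $e$ of a move consists of the split, the data sets $\xi^-$ and $\xi^+$ at its left and right ends, and, in Algorithm 2, the index $i$. The path is $(e_1,\dots,e_B)$. Rejected reserve units are not part of it.

Let $\mathsf F$ be the law of the record of a forward move from $\xi^-\sim\mathsf P$. Let $\mathsf R$ be the law of the record of a backward move from $\xi^+\sim\mathsf P$. The two ends agree on $T_1$, so they share the weights or score, and the target $\theta$. Put
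$$\widehat\alpha^\pm=\widehat\alpha_V(\xi^\pm),\qquad \zeta^\pm=\sqrt n(\widehat\alpha^\pm-\theta),\qquad \ell=\lambda(\theta)-t,$$
where $t$ is given by Step 3. Let $\bar\zeta(\xi)$ be $\sqrt n(\widetilde\alpha-\widetilde\theta)$ computed from $\xi$. Then
$$\mathbb E_{\mathsf F}(\zeta^-\mid\xi^-)=\bar\zeta(\xi^-),\qquad \mathbb E_{\mathsf R}(\zeta^+\mid\xi^+)=\bar\zeta(\xi^+),\qquad \|\bar\zeta\|^2_{L^2(\mathsf P)}=v_n .$$
Finally, $Q_k$ is the law of the path given $K=k$, with expectation $\mathbb E_k$. Sequences indexed by $\{0,\dots,B\}$ are extended by zero to the integers.

### S.1 Proof of Theorem 1

We first show that $d\mathsf R/d\mathsf F=e^\ell$.

In Algorithm 1, let $f$ be the $N(\mu,\sigma^2I)$ density. Given $V$, the vector $\xi^-$ has density $f$ under $\mathsf F$. Under $\mathsf R$ it has density $f\circ\Psi_V$, because $\Psi_V$ preserves Lebesgue measure. The log ratio is
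$$\frac{\|\xi^--\mu\|^2-\|\xi^+-\mu\|^2}{2\sigma^2}=\frac h{\sigma^2}\,w_V^{\mathrm T}\Big(\mu-\frac{\xi^-+\xi^+}2\Big)=\ell .$$

In Algorithm 2, a record contains $N+1$ units, including the two versions $O_i^\pm$ of unit $i$. Write $u^\pm=u(\psi(O_i^\pm))$. Given $V$, the densities of $\mathsf F$ and $\mathsf R$ with respect to counting measure on $T_2$ times $P^{N+1}$ are, respectively,
$$\frac{1-u^-}{N_2\{1-u(\widehat\alpha^-)\}}\cdot\frac{u^+}{u(\theta)}\qquad\text{and}\qquad\frac{u^+}{N_2\,u(\widehat\alpha^+)}\cdot\frac{1-u^-}{1-u(\theta)} .$$
The second divided by the first is again $e^\ell$.

The record $e_k$ has law $\mathsf F$ under $Q_{k-1}$ and law $\mathsf R$ under $Q_k$. Given $e_k$, both laws generate the later records forward from $\xi_k$ and, independently, the earlier records backward from $\xi_{k-1}$. Hence
$$\Lambda_k:=\frac{dQ_k}{dQ_0}=\exp\sum_{b\le k}\ell(e_b). \tag{S.1}$$
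Bayes' formula shows that $K$ has conditional law $p_*$. Consequently $G_*=\sum_{k<K}p_*(k)+Up_*(K)$ is uniform.

For fixed $K$ and $U$, the function $k\mapsto1_{\{k<K\}}+U1_{\{k=K\}}$ is nonincreasing and nonconstant. By the monotone likelihood ratio property, $G$ is continuous and strictly decreasing. The ratio $p_*/p_a$ is nondecreasing in $k$ when $a=\min_b\theta_b$, and nonincreasing when $a=\max_b\theta_b$. Therefore
$$G(\max_b\theta_b)\le G_*\le G(\min_b\theta_b).$$
Take $\theta^*$ to be the solution of $G(\theta^*)=G_*$. ∎

### S.2 Three lemmas

From here through Section S.5, Assumptions 1–3 are in force, together with Assumption 4 for Algorithm 2.

In Algorithm 1, $\lambda$ is linear. In Algorithm 2, $\lambda'\asymp1/\kappa$ and $\lambda''=O(\kappa^{-2})$ on $[-3\kappa/2,3\kappa/2]$, so $\tau\asymp1/(\kappa\sqrt n)$. In both cases,
$$\lambda'(a)=O(\tau\sqrt n),\qquad \lambda(a)-\lambda(\alpha)=\tau\sqrt n(a-\alpha)+O\{\tau^2n(a-\alpha)^2\}. \tag{S.2}$$
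This holds on an interval containing all values of $\theta$ and $\widehat\alpha^\pm$ and, eventually, any $a=\alpha+O(n^{-1/2})$.

**Lemma S.1.** *Under $\mathsf F$, we have $\ell/\tau+\zeta^-\to0$ in probability, and $\limsup_n\mathbb E\exp\{s(|\ell|/\tau+|\zeta^-|)\}<\infty$ for every $s$. Consequently, for every real $s$,*
$$(e^{s\ell}-1)/\tau+s\zeta^-\to0\quad\text{in }L^2(\mathsf F).$$
*The same statements hold under $\mathsf R$ with $\zeta^+$ in place of $\zeta^-$.*

*Proof.* In Algorithm 1, $\ell=-\tau\zeta^\pm\pm\tau^2n\sigma^2\|w_V\|^2/2$. Given $V$ and the data in $T_1$, the relevant $\zeta^\pm$ is centered normal with variance $n\sigma^2\|w_V\|^2\le v_{\max}$. This gives the first two claims.

In Algorithm 2, $|u(\widehat\alpha^+)-u(\widehat\alpha^-)|\le1/(2N_2)$, and both values lie in $[1/4,3/4]$. Thus
$$|\ell-\lambda(\theta)+\lambda(\widehat\alpha^\pm)|\le2/N_2=o(\tau).$$
By (S.2), $|\ell|/\tau\le C|\zeta^\pm|+o(1)$ and
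$$\ell/\tau+\zeta^\pm=O\big[\tau\{(\zeta^\pm)^2+n(\theta-\alpha)^2\}\big]+o(1).$$
Conditionally, the relevant $\zeta^\pm$ is a sum of independent centered terms. They are bounded by $2\kappa\sqrt n/N_2=o(1)$ and have total variance at most $v_{\max}$. Hence $\mathbb Ee^{s\zeta^\pm}\le e^{s^2v_{\max}}$ for large $n$. With Assumption 3, the first two claims follow.

The $L^2$ statement follows from Taylor's formula and uniform integrability. ∎

**Lemma S.2.** *For every real $r$, $\ \limsup_n\max_{j,k}\mathbb E_k(dQ_j/dQ_k)^r<\infty$.*

*Proof.* Fix $s>L$. For large $n$, let $C_s\ge1$ bound the expectation of $e^{s|\ell|/\tau}$ under both $\mathsf F$ and $\mathsf R$. For adjacent $j,k$ and any event $A$, Hölder's inequality and (S.1) give
$$Q_j(A)/C_s\le\{Q_k(A)/C_s\}^{1-\tau/s}.$$
Iterating, $Q_j(A)\le C_sQ_k(A)^{1-B\tau/s}$ for all $j,k$. For $A=\{dQ_j/dQ_k>z\}$ we also have $Q_j(A)\ge zQ_k(A)$, so $Q_k(A)\le(C_s/z)^{s/(B\tau)}$. Since $s$ is arbitrary, all positive moments are bounded. Negative moments follow from $\mathbb E_k(dQ_j/dQ_k)^{-r}=\mathbb E_j(dQ_k/dQ_j)^{r+1}$. ∎

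In particular, convergence in probability under $Q_0$ implies convergence in probability under the law $\sum_k\omega_kQ_k$ of the path.

**Lemma S.3.** *Let $X$ be a function of a record, and put $\bar X(\xi)=\mathbb E_{\mathsf F}(X\mid\xi^-=\xi)$. Suppose $\mathbb E_{\mathsf F}X^2=O(1)$ and $\bar X\to0$ in $\mathsf P$-probability. Then, for $j=0$ and $j=1$,*
$$\mathbb E_0\max_{k\le B}\Big|\tau\sum_{b\le k}\Lambda_{b-1}^{\,j}X(e_b)\Big|\to0 .$$

*Proof.* Change measure to $Q_{b-1}$, under which $e_b\sim\mathsf F$. Hölder's inequality and Lemma S.2 give, for any function $X'$ of a record,
$$\|\Lambda_{b-1}^{\,j}X'(e_b)\|_{L^{3/2}(Q_0)}\le C\|X'\|_{L^{7/4}(\mathsf F)}. \tag{S.3}$$
The hypotheses imply $\|\bar X\|_{7/4}\to0$. So the terms $\bar X(\xi_{b-1})$ contribute at most $CB\tau\|\bar X\|_{7/4}\to0$.

Under $Q_0$ all moves are forward. The remaining terms $\tau\Lambda_{b-1}^{\,j}\{X(e_b)-\bar X(\xi_{b-1})\}$ are therefore martingale differences. By the Burkholder–Davis–Gundy inequality, the $3/2$-th moment of their maximal partial sum is at most a constant times the sum of their $3/2$-th moments. By (S.3), this is $O(B\tau^{3/2})\to0$. ∎

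### S.3 Proof of Theorem 2 and a formula for the power

Apply Lemma S.3 with $j=0$ and $X=\{\lambda(\theta)-\lambda(\alpha)\}/\tau$. By (S.2) and Assumption 3, $\mathbb E_{\mathsf F}X^2=O(1)$ and $\bar X=\sqrt n(\widetilde\theta-\alpha)+O_P(\tau)=o_P(1)$. It follows that
$$\max_k|p_\alpha(k)/p_*(k)-1|=o_P(1). \tag{S.4}$$
Hence $G(\alpha)-G_*=o_P(1)$, which proves the first assertion.

Next apply Lemma S.3 with $X=\ell/\tau+\bar\zeta(\xi^-)$, and bound $\tau\sum_b|\bar\zeta(\xi_{b-1})|$ by (S.3). This gives $\max_k|\log\Lambda_k|=O_P(1)$. For $a=\alpha+O(n^{-1/2})$, the exponents defining $p_a$ are therefore $O_P(1)$ uniformly in $k$. Using $\widehat\sigma$ multiplies them by $1+o_P(1)$, and so changes $G(a)$ by $o_P(1)$. ∎

**Lemma S.4.** *Fix $x>0$. Each of the two probabilities defining $\mathrm{pow}_n(x)$ equals $\mathbb E\,\Omega_q(\pm xS_n)+o(1)$, where $S_n=\tau(K-c)$ and $c\in\{0,\dots,B\}$ is a function of the path.*

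*Proof.* Let $a=\alpha-x/\sqrt n$ and $\gamma=\lambda(\alpha)-\lambda(a)$, so that $\gamma/\tau\to x$. Let $\chi(k)$ be the probability of $G(a)>1-q$ given the path and $K=k$. There is a threshold $c$ with $\chi(k)=0$ for $k<c$ and $\chi(k)=1$ for $k>c$. Moreover, $\sum_k\{\chi(k)-q\}p_a(k)=0$. Since $p_a(k)\propto e^{-\gamma(k-c)}p_\alpha(k)$,
$$\sum_k\chi(k)p_\alpha(k)=\sum_k\big[\chi(k)-\{\chi(k)-q\}e^{-\gamma(k-c)}\big]p_\alpha(k)=\sum_k\Omega_q\{\gamma(k-c)\}\,p_\alpha(k).$$
The arguments of $\Omega_q$ are bounded. By (S.4), we may replace $p_\alpha$ by $p_*$ on both sides and take expectations, with error $o(1)$. The other test is handled in the same way with signs reversed. ∎

The variables $S_n$ are bounded, so it remains to study their subsequential limits. The constraints derived below are invariant under $S\mapsto-S$, and we consider only the plus sign.

### S.4 Proof of Theorem 3

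Let $\iota(t)=\varphi(\Phi^{-1}(t))$. This function is continuous and concave on $[0,1]$, symmetric about $1/2$, and less than $1/2$. Let $\varpi$ be its modulus of continuity.

*Step 1: events along the path.* If an event $A$ has probability $t$, then $\mathbb E(\bar\zeta1_A)$ lies between the integrals of the quantile function of $\bar\zeta$ over $(0,t)$ and over $(1-t,1)$. For a law dominated by $N(0,v)$ in convex order, both integrals are at most $\sqrt v\,\iota(t)$ in absolute value. The variables $\bar\zeta$ are bounded in $L^2$, and by Assumption 3 they have the same limit laws as $\sqrt n(\widetilde\alpha-\alpha)$. Along any convergent subsequence, their quantile functions therefore converge in $L^1$. Thus, uniformly in $b$ and in path events $A$,
$$|\mathbb E_b\{\bar\zeta(\xi_b)1_A\}|\le\sqrt v\,\iota(Q_b(A))+o(1).$$

By Lemma S.1, $X=(e^\ell-1)/\tau+\bar\zeta(\xi^-)$ satisfies the hypotheses of Lemma S.3. Also,
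$$\Lambda_b-\Lambda_{b-1}=\tau\Lambda_{b-1}\{X(e_b)-\bar\zeta(\xi_{b-1})\}.$$
Sum this identity, integrate over $A$ under $Q_0$, and use Lemma S.3 with $j=1$. Uniformly in $A$ and $0\le k\le k'\le B$, we get
$$|Q_{k'}(A)-Q_k(A)|\le\tau\sqrt v\sum_{b=k}^{k'-1}\iota(Q_b(A))+o(1).$$
Fix $y>0$ and let $m=\lfloor y/\tau\rfloor$. For large $n$, the last display shows that $Q_b(A)$ stays within $y\sqrt v$ of $Q_k(A)$ for $k\le b\le k+m$. Applying it once more,
$$Q_{k+m}(A)-Q_k(A)\le y\sqrt v\,\{\iota(Q_k(A))+\varpi(y\sqrt v)\}+o(1). \tag{S.5}$$

*Step 2: the law of the position.* Let $\Gamma_n$ be the distribution function of $S_n$. For real $s$, let $A_k=\{\tau(k-c)\le s\}$. Then
$$\Gamma_n(s)=\sum_k\omega_kQ_k(A_k),\qquad \Gamma_n(s+m\tau)=\sum_k\omega_{k+m}Q_{k+m}(A_k).$$
Since $\omega$ is unimodal, $\sum_k(\omega_{k+m}-\omega_k)_+\le m\max_k\omega_k\le2m/B$. By (S.5) and Jensen's inequality,
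$$\Gamma_n(s+m\tau)-\Gamma_n(s)\le y\sqrt v\,\{\iota(\Gamma_n(s))+\varpi(y\sqrt v)\}+2y/L+o(1).$$
Let $n\to\infty$ along a convergent subsequence, and then let $y\downarrow0$. Every limit $\Gamma_L$ is Lipschitz and satisfies
$$\Gamma_L'\le\sqrt v\,\iota(\Gamma_L)+2/L\quad\text{almost everywhere.}$$

*Step 3: comparison with a normal law.* Put $x=d\sqrt v$. By Lemma S.4 and integration by parts, the limiting power along the subsequence is
$$q+(1-q)\int_0^\infty xe^{-xs}\{1-\Gamma_L(s)\}\,ds+q\int_{-\infty}^0xe^{-xs}\,\Gamma_L(s)\,ds. \tag{S.6}$$
Along any sequence $L\to\infty$, a subsequence of the $\Gamma_L$ converges locally uniformly to a nondecreasing $\Gamma$ with $\Gamma'\le\sqrt v\,\iota(\Gamma)$. By Fatou's lemma, it suffices to bound (S.6) with $\Gamma$ in place of $\Gamma_L$.

If $\Gamma\equiv0$ or $\Gamma\equiv1$, this expression is at least one. Otherwise $\Phi^{-1}\circ\Gamma$ has derivative at most $\sqrt v$ wherever it is finite, and is therefore finite everywhere. Let $z_0=\Phi^{-1}(\Gamma(0))$. Then $\Gamma(s)\le\Phi(z_0+s\sqrt v)$ for $s>0$, and the reverse inequality holds for $s<0$. So the expression is at least $\mathbb E\,\Omega_q\{d(Z-z_0)\}$, where $Z$ is standard normal.

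Finally, $\Omega_q(u)\ge\chi-(\chi-q)e^{-u}$ for $\chi\in\{0,1\}$. Take $\chi=1_{\{Z>z_q-d\}}$, for which $\mathbb E\{(\chi-q)e^{-dZ}\}=0$. This gives
$$\mathbb E\,\Omega_q\{d(Z-z_0)\}\ge\mathbb E\chi=\Phi(d-z_q),$$
and (3.1) follows.

For the last assertion, Jensen's inequality shows that $\bar\zeta$ is dominated in convex order by $\zeta^-$ under $\mathsf F$. Every limit of $\zeta^-$ is a mixture of centered normal laws with variances at most $v_{\max}$. This is immediate for Algorithm 1 and follows from the conditional Lindeberg theorem for Algorithm 2. Such mixtures are dominated by $N(0,v_{\max})$, and uniform integrability preserves the order in the limit. ∎

### S.5 Proofs of Theorems 4 and 5

Define $H_m^2=\sum_k\{\sqrt{p_*(k+m)}-\sqrt{p_*(k)}\}^2$. A triangle inequality over single moves would bound this in terms of the variance of one split. The following lemma replaces that variance by the variance of the average.

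**Lemma S.5.** *If $m\tau\to y>0$, then $\limsup_n\mathbb EH_m^2\le y^2\bar v/4$.*

*Proof.* On $L^2(\mathsf P)$ define $\mathcal Tf(\xi)=\mathbb E_{\mathsf F}\{e^{\ell/2}f(\xi^+)\mid\xi^-=\xi\}$. Since $d\mathsf R=e^\ell d\mathsf F$, the Cauchy–Schwarz inequality shows that $\mathcal T$ is a contraction. Its adjoint is $\mathcal T^*f(\xi)=\mathbb E_{\mathsf R}\{e^{-\ell/2}f(\xi^-)\mid\xi^+=\xi\}$.

Let $\varrho_j=\langle1,\mathcal T^j1\rangle\in[0,1]$. By (S.1), $\varrho_m=\int\sqrt{dQ_k\,dQ_{k+m}}$ whenever $0\le k\le B-m$. Lemma S.1 gives
$$1-\varrho_1=\tfrac12\mathbb E_{\mathsf F}(e^{\ell/2}-1)^2=O(\tau^2).$$
It also gives, with remainders in $L^2(\mathsf P)$,
$$\mathcal T1-1=-\tfrac12\tau\bar\zeta+o(\tau),\qquad \mathcal T^*1-1=\tfrac12\tau\bar\zeta+o(\tau).$$
Hence, uniformly in $j$,
$$|\varrho_{j+2}-2\varrho_{j+1}+\varrho_j|=|\langle\mathcal T^*1-1,\ \mathcal T^j(\mathcal T1-1)\rangle|\le\tfrac14\tau^2\{v_n+o(1)\}.$$
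Summing twice,
$$2(1-\varrho_m)\le O(m\tau^2)+\tfrac14m^2\tau^2\{v_n+o(1)\}=\tfrac14y^2v_n+o(1).$$

For the window, $\sum_k(\sqrt{\omega_{k+1}}-\sqrt{\omega_k})^2=2-2\cos\{\pi/(B+2)\}\le\pi^2/B^2$. By the triangle inequality, $\varrho_m'=\sum_k\sqrt{\omega_k\omega_{k+m}}$ satisfies $2(1-\varrho'_m)\le m^2\pi^2/B^2$, and this bound tends to $y^2\pi^2/L^2$.

Since $p_*(k)$ is the density of $\omega_kQ_k$ with respect to the law of the path,
$$\mathbb EH_m^2=2(1-\varrho_m\varrho_m')\le2(1-\varrho_m)+2(1-\varrho'_m).$$
The lemma follows. ∎

*Part (a).* We use a Hellinger form of the argument of Chapman and Robbins (1951). The laws $p=p_*$ and $p'=p_*(\cdot+m)$ have the same variance $s_*^2$, and their means differ by $m$. With $k_0$ the midpoint of the means,
$$m=\sum_k(k-k_0)(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})\le2H_m\sqrt{s_*^2+m^2/4}.$$
Thus $\{\tau^2s_*^2+(m\tau)^2/4\}^{-1}\le4H_m^2/(m\tau)^2$. By (S.4), $\mathcal I/n=\tau^2s_*^2+o_P(1)$. Take $m\tau\to2\sqrt\epsilon$, and apply Lemma S.5 and bounded convergence.

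*Part (b).* Let $S$ be a subsequential limit of $S_n$. Squared Hellinger distance is jointly convex and lower semicontinuous under weak convergence. Because $c$ is a function of the path, Lemma S.5 shows that the squared Hellinger distance between the laws of $S$ and $S+y$ is at most $y^2\bar v/4$, for every $y>0$.

A law whose translates are continuous in total variation has a density $f$. The bound says that the difference quotients of $\sqrt f$ have squared $L^2$ norm at most $\bar v/4$. Hence $\sqrt f$ has a weak derivative and $J(S)\le\bar v$, that is, $J(\sqrt{\bar v}\,S)\le1$. Lemma S.4 completes the proof.

*Part (c), large $d$.* Put $\Upsilon=1-\Omega_q$. Its positive part vanishes on a left half-line and decays exponentially on the right, while $\Upsilon(u)\to-\infty$ as $u\to-\infty$. Choose an interval $[u_0,u_0+1]$ to the left of the support of $\Upsilon_+$ on which $\Upsilon\le-2\int\Upsilon_+$.

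Let $J(S)\le1$, and let $\phi^2$ be the density of $dS$ with $\phi\ge0$, so that $\int\phi'^2\le1/(4d^2)$. For $u\ge u_0+1$, the Cauchy–Schwarz inequality gives
$$\phi(u)^2\le2\int_{u_0}^{u_0+1}\phi^2+\frac{u-u_0}{2d^2}.$$
Multiply by $\Upsilon_+$ and integrate. The first term is offset by the contribution of $[u_0,u_0+1]$ to $\int\Upsilon\phi^2$. Hence $\int\Upsilon\phi^2\le C_q/d^2$, with $C_q=\frac12\int(u-u_0)\Upsilon_+(u)\,du$.

*Part (c), small $d$.* Let $q=0.05$ and $\rho(s)=\max\{(1-q)s,-qs\}$. The functions $\{\Omega_q(ds)-q\}/d$ are nonnegative, increase away from zero, and converge locally uniformly to $\rho$. Near-minimizers with bounded expectations are therefore tight as $d\downarrow0$. Since $J$ is lower semicontinuous, Fatou's lemma reduces the claim to
$$J(S)\le1\quad\Longrightarrow\quad\mathbb E\rho(S)\ge0.9\,\varphi(z_{0.05}). \tag{S.7}$$

Let $k_1=(q/4)^{1/3}$, $k_2=19^{1/3}k_1$ and $E=7.2k_1^2$. Let $\nu$ be the logarithmic derivative of $\mathrm{Ai}(-k_1s-1.8)$ for $s<0$, and of $\mathrm{Ai}(k_2s-1.8/19^{2/3})$ for $s>0$. Both Airy functions are positive on these ranges, since the largest zero of $\mathrm{Ai}$ is $-2.338\ldots$. The Airy equation gives $4(\nu'+\nu^2)=\rho-E$ away from zero.

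To four decimals, $(\mathrm{Ai},\mathrm{Ai}')$ equals $(0.3408,\,0.5100)$ at $-1.8$ and $(0.4194,\,-0.2461)$ at $-1.8/19^{2/3}$. Hence $\nu(0+)<-1.56k_1<-1.50k_1<\nu(0-)$. For compactly supported $\phi$ with $\phi'\in L^2$, integration by parts yields
$$0\le4\int(\phi'-\nu\phi)^2=4\int\phi'^2+\int(\rho-E)\phi^2+4\phi(0)^2\{\nu(0+)-\nu(0-)\}.$$
The last term is nonpositive. By truncation, $J(S')+\mathbb E\rho(S')\ge E$ for every $S'$. Taking $S'=tS$ gives $t^{-2}+t\,\mathbb E\rho(S)\ge E$ for all $t>0$. Minimizing over $t$,
$$\mathbb E\rho(S)\ge2(E/3)^{3/2}=\tfrac12q\,(2.4)^{3/2}>0.0929.$$
Since $0.9\,\varphi(z_{0.05})<0.0929$, this proves (S.7) and Theorem 4. ∎

*Theorem 5.* The preceding arguments cover Algorithm 2, so only the claims about the reserve remain. Given the past, each inspected unit is accepted with probability at least $1/4$. By comparison with a binomial variable and Hoeffding's inequality, $8B$ inspections give fewer than $B$ acceptances with probability at most $e^{-B/4}$. Also, $B\asymp1/\tau\asymp\kappa\sqrt n=o(N)$. ∎

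### S.6 Details of Example 1

The estimate $\widehat\alpha_V$ is the least squares line of $Y$ on $x$ in $T_2$, evaluated at $Ar(\eta_1)$. Let $s_l^2$ be the empirical variance of $x$ on $T_l$, and let $\bar\varepsilon_2$ be the mean error on $T_2$. Then
$$\sqrt n(\widehat\alpha_V-\alpha)=\sqrt2\,\big[\sqrt{n_2}\,\bar\varepsilon_2+\{Ar(\eta_1)-\bar x_2\}\eta_2/s_2^2\big].$$
Given $V$, the variables $\eta_1$, $\eta_2$ and $\sqrt{n_2}\,\bar\varepsilon_2$ are independent centered normals with variances $s_1^2$, $s_2^2$ and $1$. The $s_l^2$ are bounded away from zero and infinity, the $\bar x_l$ are bounded, and $(\bar x_l,s_l^2)\to(0,1)$ in probability. By the choice of $r$,
$$\sqrt n(\widehat\alpha_V-\alpha)=\sqrt2A\,\eta_1\eta_2+R_V,\qquad\limsup_n\mathbb ER_V^2\le4 .$$

The product $\eta_1\eta_2$ is unchanged when $T_1$ and $T_2$ are exchanged. Over splits, it is therefore uncorrelated with each $1_{\{i\in T_2\}}$. The covariance matrix of these indicators has norm $n/\{4(n-1)\}$, so (2.1) gives $\widehat\sigma_n^2\le\mathrm{Var}_V(R_V)$.

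On the other hand, with $\eta=n^{-1/2}\sum_ix_i\varepsilon_i\sim N(0,1)$,
$$\mathbb E_V(\eta_1\eta_2)=\frac{\sum_{i\ne j}x_ix_j\varepsilon_i\varepsilon_j}{2(n-1)}+o_P(1)=\frac{\eta^2-1}2+o_P(1).$$
Coverage thus requires
$$A|\eta^2-1|/\sqrt2\le(1+z_{q/2})(\mathbb E_VR_V^2)^{1/2}+o_P(1).$$
By Markov's inequality, the upper limit in $n$ of the probability of this event tends to zero as $A\to\infty$. ∎
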